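\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Competitive Privacy in Large Symmetric Gaussian Networks:
Collusion and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The utility-privacy tradeoff in the symmetric $K$-agent Gaussian network of
Sankar and Poor is studied over all randomized interactive broadcast
protocols, with no rate limit and no pre-shared keys. The signal-to-noise
ratio and the interference level $h\neq1$ are fixed as $K$ grows, and the
normalized excess distortion $\Delta\in(0,1)$ stays bounded away from $1$.
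Adding Gaussian noise locally is shown to minimize the leakage to coalitions
of $c$ agents within a factor $1+O(c^{-1/2})$ for large $c$, uniformly in $K$.
This determines the tradeoff to first order whenever $c$ grows, however
slowly. Without collusion there is a threshold. Gaussian noise is
asymptotically optimal if $\Delta\ll K^{-1/2}$, whereas an interactive
protocol leaks a vanishing fraction as much if $K^{-1/2}\ll\Delta\ll1$.
\end{abstract}

\section{Introduction}

Suppose that $K$ agents, such as the regional operators of a power grid, take
measurements that depend on the states of all of them. Each agent estimates
its own state better if the others share data, but what is shared also informs
competitors. The \textit{competitive privacy} problem asks for the least
leakage, measured by mutual information, that is compatible with a given
estimation error.

For two Gaussian agents the answer is known. A Gaussian test channel is
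optimal \cite{SKTP}, and further rounds of interaction do not help \cite{MS};
incentives to share are treated in \cite{BSP}. Sankar and Poor \cite{SP}
formulated the symmetric problem with $K$ agents, evaluated Gaussian test
channels for it, and called for tighter outer bounds. The new difficulty is
that an agent needs only an aggregate of the other measurements, so its
estimate need not say much about any one competitor. Secure aggregation
exploits this when pre-shared keys \cite{Zhang} or private links \cite{Sun}
are available. Here neither is, but correlated measurements can be turned into
keys by public discussion \cite{Maurer}, and an outer bound must account for
every such use of them. Bounds for CEO problems with secrecy constraints
\cite{NSS,YYO} concern non-interactive encoders and an outside eavesdropper,
and do not address this.

We compare the least leakage that communication must add with the leakage
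$L_G$ of the Gaussian test channel. Let $\Delta$ be the distortion, rescaled
to be $0$ for full sharing and $1$ for no sharing. For the model of \cite{SP}
with fixed parameters, $h\ne1$, large $K$ and unconstrained rates, we prove
the following.

i) No protocol leaks less than $(1-O(c^{-1/2}))L_G-O(K^{-2})$ to coalitions of
$c$ agents (Theorem \ref{ThCoal}). Thus a constant number of colluders,
independent of $K$ and $\Delta$, removes almost all the benefit of interaction
and key generation.

ii) No protocol leaks less than $L_G-O(\Delta+1/K)$ even to single agents
(Theorem \ref{ThFine}). This is $(1-o(1))L_G$ when $\Delta\ll K^{-1/2}$, which
includes the regime of fixed quantization noise studied in \cite{SP}.

iii) The exponent $1/2$ is sharp. For $K^{-1/2}\ll\Delta\ll1$, an interactive
protocol leaks only $o(L_G)$ to single agents (Theorem \ref{ThInner}).

The outer bounds start from the additivity of Fisher information over agents,
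a known tool for CEO and blackboard problems \cite{WCW,BO}. It bounds the
leakage to an observer who knows the common interference exactly. The main new
step extends the bound to an observer who knows it only roughly. Such an
observer, given a noisy copy of the targeted state, can synthesize a variable
that separates the targeted agent from the network; separating variables also
underlie intrinsic information \cite{MW}. The protocol uses a short key to
select rare decoy samples that cancel the first-order leakage of all the
others. Its ingredients include key agreement from reliability information
\cite{Maurer,Naito}, secret multicast over parallel channels \cite{KTW}, and
the transmission of innovations \cite{SK}.

Section \ref{SecII} sets up the problem. Section \ref{SecIII} contains the two
achievable schemes followed by the outer bounds, and Section \ref{SecIV} lists
what remains open.

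\section{\label{SecII}Preliminaries}

\subsection{Model and Metrics}

As in \cite{SP}, agent $k$ observes $n$ independent samples of
\begin{equation}
Y_k=X_k+\sqrt h\sum\nolimits_{l\ne k}X_l+Z_k,\quad k=1,\ldots,K,
\end{equation}
where the states $X_k\sim\mathcal N(0,\sigma^2)$ and noises
$Z_k\sim\mathcal N(0,1)$ are all independent. We fix $\sigma^2>0$ and $h>0$
with $h\neq1$. Let $\alpha=\E Y_k^2$ and
$\beta=\E Y_kY_l=\sigma^2(2\sqrt h+h(K-2))$, and put
\[
\gamma=\alpha-\beta=1+\sigma^2(1-\sqrt h)^2,\quad r=1-1/\gamma\in(0,1).
\]
Logarithms are natural, and $\ell(x)=-\frac12\log(1-x)$. Throughout,
$K\ge K_0$. The constant $K_0$ and the positive constants $C,C'$, which may
change between lines, depend only on $\sigma^2$ and $h$. Symbols denote blocks
of $n$ samples unless a single sample is specified, and variances are per
sample.

\textit{Utility}: $D_k$ is the mean square error per sample of agent $k$'s
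estimate of $X_k$. Its optimal value is $D_{\max}$ given $Y_k$ alone and
$D_{\min}$ given $Y=(Y_1,\ldots,Y_K)$. We require
\begin{equation}
D_k\le D_{\min}+\Delta(D_{\max}-D_{\min})\quad\text{for all }k,
\label{Dcon}
\end{equation}
where $0<\Delta<1$.

\textit{Privacy}: If $J$ is the public transcript, the added leakage about
agent $k$ to a coalition $\cC\not\ni k$ is
\[
L_k^{\cC}=\tfrac1nI(X_k;J|Y_{\cC}).
\]
For $\cC=\{l\}$ this is the leakage of \cite{SP} minus the part
$\frac1nI(X_k;Y_l)$, which no protocol affects.

\subsection{Communication Protocol}

The agents broadcast messages from finite sets over any finite number of
rounds. A message may depend on the sender's measurements, all earlier
messages, the sender's private randomness, and public randomness, which we
include in $J$. All agents follow the protocol. Given the public randomness,
grouping the message probabilities by sender gives
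\begin{equation}
P(J=j|Y)=\prod\nolimits_kf_k(j,Y_k). \label{Rect}
\end{equation}

\begin{definition}
For $1\le c<K$, $L_c^*(\Delta)$ is the infimum of
$\max_{k,\,|\cC|=c}L_k^{\cC}$ over all $n$ and all protocols that satisfy
(\ref{Dcon}).
\end{definition}

Our outer bounds hold even for the average over $(k,\cC)$.

\section{\label{SecIII}Main Results}

We rely on the following known results.

\begin{proposition}[I-MMSE \cite{GSV}]
\label{PropI}Let $\Theta$ be square integrable and $O=\sqrt s\,\Theta+G$, with
$G$ standard Gaussian and independent of $(\Theta,A,V)$. Then
$\frac{d}{ds}I(\Theta;O|V)=\frac12\E\|\Theta-\E[\Theta|O,V]\|^2$. Hence, if
$I(A;V)<\infty$,
\[
\tfrac{d}{ds}I(A;O,V)=\tfrac12\E\big\|\E[\Theta|A,O,V]-\E[\Theta|O,V]\big\|^2.
\]
For several observations with independent noises, these formulas give the
partial derivatives, which are continuous.
\end{proposition}

\begin{proposition}
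\label{PropK}a) (Binning and hashing \cite{Maurer,RW}.) Let $(T,V,V')$ be an
i.i.d.\ source with $T$ binary. At any rate below $H(T|V')-H(T|V)$, one public
message from the holder of $T^n$ yields a key that the holder of $V^n$
recovers with vanishing error probability. The key is asymptotically, in total
variation, uniform and independent of the message and $V'^n$.

b) (Soft covering \cite{Cuff}.) Let a codebook of rate above $I(B;V)$ be drawn
i.i.d.\ from $P_B$, and send a uniformly chosen codeword through the
memoryless channel $P_{V|B}$. The expected total variation distance between
the output law and $P_V^{\otimes n}$ tends to $0$.
\end{proposition}

\subsection{Distortion}

Divide each $Y_k$ by $\sqrt\gamma$ and each $X_k$ by
$\sigma\sgn(1-\sqrt h)$. Comparing covariances shows that, for each fixed $k$,
we may write
\begin{equation}
Y_l=W+N_l\ \ (\text{all }l),\qquad X_k=\mu W+\sqrt r\,N_k+E_k. \label{Rep}
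\end{equation}
Here $W$, the $N_l$ and $E_k$ are independent centered Gaussians with
variances $\nu=\beta/\gamma$, $1$ and $1-r-\mu^2\nu$, where
$\mu^2\nu=h\sigma^2/\beta$. Thus $\nu=\Theta(K)$ and $\mu^2=O(K^{-2})$.

\textit{Computation of the target error}: Since
$X_k=\sqrt rY_k+(\mu-\sqrt r)W+E_k$, the optimal $D_k$ is an increasing affine
function of agent $k$'s mean square error for $W$. That error ranges from
$1/(K+1/\nu)$ to $1/(1+1/\nu)$. So (\ref{Dcon}) says that every agent
estimates $W$ with error at most $\delta$, where
\begin{equation}
\frac1\delta=1+\frac1\nu+(K-1)t,\quad
t=\frac{1-\Delta}{1+(K-1)\Delta\beta/\alpha}. \label{tdef}
\end{equation}
Note that $\delta=\Theta(\Delta+1/K)$. We define
\begin{equation}
L_G=\ell(rt).
\end{equation}

\textit{Reduction of the leakage}: Let $N_k(x)$, $0\le x\le1$, be independent
standard Brownian motions with $N_k(1)=N_k$, whose bridges are independent of
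everything else. Then $N_k(x)$ is a Gaussian observation of $N_k$ with squared
correlation $x$ and signal-to-noise ratio (SNR) $x/(1-x)$. Define
\[
\Lambda_k^{\cC}(x)=\tfrac1nI(N_k(x);J,Y_{\cC})=\tfrac1nI(N_k(x);J|Y_{\cC}).
\]
This is nondecreasing in $x$ and in $\cC$.

\begin{lemma}
\label{LemRed}For $0<\eta<r$ and $|\cC|=c$,
\[
\Lambda_k^{\cC}(r-\eta)-\frac{C}{\eta cK^2}\le L_k^{\cC}\le
\Lambda_k^{\cC}\Big(\frac{2r}{1+r}\Big)+\frac C{K^2}.
\]
\end{lemma}

\begin{IEEEproof}
Let $Z=-\mu W+\sqrt\eta\,G$ with $G$ an independent standard Gaussian. Then
$X_k+Z$ is an observation of $N_k$ with squared correlation at least
$r/(1+\eta)\ge r-\eta$. Therefore
$n\Lambda_k^{\cC}(r-\eta)\le nL_k^{\cC}+I(Z;J|X_k,Y_{\cC})$. The last term is
at most $I(Z;W|Y_{\cC})\le n\mu^2/(2\eta c)$. For the upper bound, split
$X_k=(\sqrt rN_k+E')+(\mu W+E'')$, with $E',E''$ independent and $E'$ of
variance $(1-r)/2$. Apply the same chain rule with $Z=\mu W+E''$.
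\end{IEEEproof}

\begin{lemma}
\label{LemTV}If the laws of $(N_k,V)$ and $(N_k,V')$ are at total variation
distance $\eta>0$, and $x<1$, then $I(N_k(x);V)-I(N_k(x);V')$ is at most
$\log2+\frac{n\eta}2\log\big(1+\frac{x}{(1-x)\eta}\big)$.
\end{lemma}

\begin{IEEEproof}
Couple the two laws with the same $N_k$ so that $P(V\ne V')=\eta$. Revealing
whether $V\ne V'$ costs at most $\log2$. On that event reveal $N_k$, whose
conditional power is at most $1/\eta$, and use the Gaussian capacity bound.
\end{IEEEproof}

\subsection{Gaussian Encoding}

Let each agent release $U_k=Y_k+Q_k$, the test channel of \cite{SP}, with
independent $Q_k\sim\mathcal N(0,(1-t)/t)$. By (\ref{tdef}), every agent
estimates $W$ with error $\delta$. The leakage per sample is at most
\[
I(X_k;W|Y_{\cC})+I(X_k;U_k|W)\le\frac C{K^2}+
\ell\Big(\frac{rt}{1-\mu^2\nu}\Big).
\]
Increasing $t$ by an arbitrarily small amount and quantizing $U_k$ finely
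makes the messages finite. Hence, for every $c$,
\begin{equation}
L_c^*(\Delta)\le(1+C/K)L_G+C/K^2. \label{Gauss}
\end{equation}

\subsection{Interactive Protocol}

\begin{theorem}
\label{ThInner}There is an $a>0$, depending only on $r$, such that for
$\Delta\le1/2$,
\[
L_1^*(\Delta)\le C\Big(\Delta+\frac1{K\Delta^2}\Big)^{a}L_G.
\]
\end{theorem}

The proof occupies this subsection. Put $x=2r/(1+r)$,
$\zeta=(1-x)/(5+x)<1/5$, $a=\zeta/10$, and
\begin{gather*}
q=\max\{\delta,1/(K\delta^2)\},\quad\epsilon=q^{a},\quad
w=\sqrt{6\log(1/q)},\\
\theta^2=\epsilon^2\delta,\quad p=\epsilon^3,\quad
M=\lceil\epsilon^{-10}\delta^{-2}\rceil.
\end{gather*}
By (\ref{Gauss}) we may assume that $\Delta+1/(K\Delta^2)$ is below a small
constant. Then $\delta=\Theta(\Delta)$, $q$ is small, and
$L_G=\Theta(1/(K\delta))$. So it suffices to achieve leakage
$C\epsilon/(K\delta)$. Note that $\delta\le q\le\epsilon^{50}$ and
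$M/K\le2\epsilon^{40}$.

Only a \textit{committee} of at most $4M$ agents transmits. It consists of a
leader (agent 1), $\lceil1/q\rceil$ helpers, $\lceil\epsilon/\delta\rceil$
openers and $M$ speakers, all distinct. The other agents are
\textit{outsiders}. A key phase and a data phase use disjoint sets of samples.
We describe each for a single sample, allowing real messages for now. The
$Q_k$ are fresh private standard Gaussians.

\textit{Data phase}: Suppose that the speakers share a secret
$B\sim\mathrm{Bernoulli}(p)$; samples with $B=1$ are the decoys. Let
$g=\theta(p-B)$, so that $\E g=0$. Each opener broadcasts $Y_k+Q_k$, which
leaves $W$ with conditional variance $v\le2\delta/\epsilon\le1$. The speakers
then broadcast in turn
\[
U_k=g(Y_k-\hat W_k)+\sqrt{1-g^2(1+v_k)}\,Q_k,
\]
where $\hat W_k$ and $v_k\le v$ are the mean and variance of $W$ given $B$ and
the earlier messages. Given these, $U_k$ is standard Gaussian. So the vector
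$U$ of all messages in this phase is independent of $B$.

Every agent estimates $W$ by $\E[W|U,B=0]$. If $B=0$, each speaker adds at
least $\theta^2p^2$ to the precision of $W$. If $B=1$, both $W$ and the
estimate are within mean square distance $v$ of the estimate based on the
openers, because $U$ has the same law in both cases. The error is therefore at
most
\begin{equation}
(M\theta^2p^2)^{-1}+4pv\le9\theta^2. \label{DataD}
\end{equation}

\begin{lemma}
\label{LemData}For a speaker $k$, an outsider $l$, and $V=(U,Y_l)$,
\begin{gather}
I(N_k;U,B,W,(Y_j)_{j\ne k})\le2\theta^2, \label{Inside}\\
I(B;V,N_k)<7\theta^2,\qquad I(N_k;V)\le C\theta^3. \label{Outside}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Given $B$, $W$ and the other measurements, the messages depend on $N_k$ only
through $U_k-g(W-\hat W_k)$. Its squared correlation with $N_k$ is
$s_B=g^2/(1-g^2v_k)\le s:=2\theta^2$. This gives (\ref{Inside}). By
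(\ref{DataD}), $I(B;V)=I(B;Y_l|U)\le\frac12\log(1+9\theta^2)$. Adding
(\ref{Inside}) gives the first bound in (\ref{Outside}).

Let $m=\E[N_k|B,W,V]$. Given $B$, $m$ is $\mathcal N(0,s_B)$, and $N_k-m$ is
Gaussian and independent of $(W,V)$. Move a Gaussian part of variance $s-s_B$
from $N_k-m$ to $m$. This gives $N_k=\xi+G$, with $\xi\sim\mathcal N(0,s)$ and
$G\sim\mathcal N(0,1-s)$ independent of $(\xi,V)$. For the orthonormal Hermite
polynomials $\mathsf H_i$ we have $\E(\E[\mathsf H_i(N_k)|\xi])^2=s^i$.
Bounding divergence by $\chi^2$-divergence,
\begin{align*}
I(N_k;V)&\le\sum\nolimits_{i\ge1}\E(\E[\mathsf H_i(N_k)|V])^2\\
&\le\E(\E[m|V])^2+s^2/(1-s).
\end{align*}
Since $gU_k=\E[N_k|B,U_k]$, we have
$\E(m-gU_k)^2=\E(s_B-g^2)\le2\theta^4$. Also
$\E[gU_k|V]=\theta(p-\pi)U_k$, where $\pi=P(B=1|V)$. By the Cauchy-Schwarz and
Pinsker inequalities,
\[
\E(p-\pi)^2U_k^2\le\sqrt{3\E(p-\pi)^2}\le\sqrt{3I(B;V)/2}\le C\theta.
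\]
Together these give the last bound.
\end{IEEEproof}

\textit{Key phase}: The leader draws a uniform $T\in\{\pm1\}$ and broadcasts
$A=Y_1+wT+Q_1$. Let
\[
R=A-W=wT+N_1+Q_1,\quad R_k=A-Y_k=R-N_k
\]
for $k\neq1$, so that agent $k$ knows $R_k$. Each helper broadcasts
$|R_k|+Q_k$. Each speaker broadcasts a flag $b_k$, which is $0$ on the event
$\mathcal E_k=\{|R_k|\le1/w\}$ and a fair bit otherwise. Thus $b_k=1$
certifies that the speaker's observation of $T$ is not among the least
reliable ones.

\begin{lemma}
\label{LemKey}Per sample of the key phase:

a) every agent can estimate $W$ with error at most $Cw^2q$;

b) $I(N_k(x);b_k,R)\le Cq^{1+\zeta}$ for every speaker $k$;

c) by further broadcasts the leader can give all speakers a uniform key of
rate $C'q/w$. As the block length grows, the error probability vanishes, and
the key becomes independent, in total variation, of each single outsider's
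view.
\end{lemma}

\begin{IEEEproof}
The variable $\tilde R=TR$ is $\mathcal N(w,2)$ and independent of $T$. We use
$q=e^{-w^2/6}$ and the identity
\begin{equation}
(z-w)^2/4+z^2/2=w^2/6+\tfrac34(z-w/3)^2. \label{Square}
\end{equation}

a) It suffices to estimate $R$. The average of the helpers' messages estimates
$|R|$ with conditional variance at most $2q$ and bias at most $e^{-R^2/2}$.
Agent $k\ne1$ uses the sign of $R_k$, which given $R$ is wrong with
probability at most $e^{-R^2/2}$. The error is at most
$C(q+\E(1+R^2)e^{-R^2/2})$, which is at most $Cw^2q$ by (\ref{Square}). The
leader uses the sign $T$, for which $\E[R^2;\tilde R<0]\le Cq$.

b) Let $e=P(\mathcal E_k|R,N_k(x))$. Given $(R,N_k(x))$, the flag equals $1$
with probability $(1-e)/2$, so its divergence from a fair bit is at most
$e^2$. As $R$ is independent of $N_k(x)$, the information is at most
$\E e^2$. This is the probability that two copies of $R_k$, independent given
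$(R,N_k(x))$, both lie in $[-1/w,1/w]$. Given $T$, their average is
$\mathcal N(wT,(5+x)/2)$. So $\E e^2\le C\exp(-w^2/(5+x))=Cq^{1+\zeta}$.

c) Sort the samples into $2^M$ classes by their flag vectors. Within a class,
all speakers with flag $1$ have the same statistics, and so do all outsiders.
Apply Proposition \ref{PropK}a) separately in each class in which it gives a
positive rate. Fix a speaker $k$ and an outsider $l$. Let $F$ consist of the
helpers' messages and the flags other than $b_k$. For an event $\mathcal A$
write $H[V;\mathcal A]=P(\mathcal A)H(T|V,\mathcal A)$. The class keys known
to speaker $k$ then have total rate at least, up to an arbitrarily small loss,
\[
\kappa=H[A,F,R_l;b_k=1]-H[F,R_k;b_k=1].
\]
The leader encodes a fresh key of any smaller rate with a Reed-Solomon code,
and broadcasts the code symbols one-time padded with the class keys. Every
speaker can read enough symbols to decode, while the pads hide all symbols
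from an outsider. It remains to show that $\kappa\ge C'q/w$.

Given $|R|$, $F$ is independent of $(T,R,N_k,N_l)$. Hence
$H(T|F,R_k)=H(T|F,R_l)$; call this $H_0$. Since $P(\sgn R_k\ne T)\le q$,
Fano's inequality gives $H_0\le Cw^2q$. For the speaker,
\[
H[F,R_k;b_k=1]=\tfrac12H_0-\tfrac12H[F,R_k;\mathcal E_k].
\]
Given $(\tilde R,R_k,F)$, the odds of $T=1$ are $\exp(2\tilde RR_k)$. On
$\mathcal E_k\cap\{|\tilde R-w/3|\le1\}$ the exponent lies in $[-1,1]$, and by
(\ref{Square}) this event has probability at least $C'q/w$. Thus
$H[F,R_k;\mathcal E_k]\ge C'q/w$.

For the outsider, deleting $A$ changes the first term of $\kappa$ by at most
$I(R;A)\le(w^2+2)/(2\nu)$. This is $o(q/w)$, because $K\ge q^{-3}$. Let
$\mathcal G=\{|R|>w/10\}$. Then $P(\mathcal G^c)\le q^{6/5}$, and on
$\mathcal G$ we have $P(b_k=1|T,R,F,R_l)\ge(1-\eta)/2$ with
$\eta=e^{-w^2/200}$. Now $H[V;\mathcal A]$ is the integral of
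$(y+z)\log(y+z)-y\log y-z\log z$, where $y,z$ are the sub-probability
densities of $V$ on $\mathcal A\cap\{T=\pm1\}$. This function is homogeneous
of degree one and increasing in each variable. Therefore
\begin{align*}
H[F,R_l;b_k=1]&\ge\tfrac12(1-\eta)H[F,R_l;\mathcal G]\\
&\ge\tfrac12(1-\eta)\big(H_0-H(1_{\mathcal G})-P(\mathcal G^c)\big)\\
&=\tfrac12H_0-o(q/w).
\end{align*}
Subtracting the speaker's term gives $\kappa\ge C'q/w$.
\end{IEEEproof}

\textit{Computation of the distortion}: Use $n$ samples for the data phase and
$\lceil\tau n\rceil$ for the key phase, where $\tau=C\theta^2w/q\le1$ is
chosen to give a key of $7\theta^2n$ nats. The key selects $B^n$ from a public
codebook. By (\ref{Outside}) and Proposition \ref{PropK}b), one codebook makes
$(U,Y_l,N_k)$ asymptotically indistinguishable, in total variation, from its
law under i.i.d.\ $B$, for all speakers $k$ and outsiders $l$.

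Clip all estimates at a large level that does not depend on $n$. This changes
the error bounds arbitrarily little and makes the errors continuous in total
variation. By (\ref{DataD}) and Lemma \ref{LemKey}a), for large $n$ every
agent's error is at most
$10\theta^2+C\tau w^2q\le Cw^3\epsilon^2\delta<\delta$.

\textit{Calculation of the leakage}: We bound $\Lambda_k^{\{l\}}(x)$ up to
terms that vanish as $n\to\infty$. By Lemma \ref{LemTV} we may assume that all
speakers use the leader's key.

If $k$ is an outsider, the leakage is $0$. It is at most $\ell(x)$ for an
opener, and at most $\tau\ell(x)$ for the leader or a helper. These agents
contribute in total at most $C(\epsilon/\delta+\tau/q)\le C\epsilon/\delta$.

If $k$ is a speaker, split $N_k(x)$ into its two phases by the chain rule. The
key-phase part influences the other variables only through $(b_k,R)$, so by
Lemma \ref{LemKey}b) it contributes at most
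$C\tau q^{1+\zeta}\le C\theta^2w\epsilon^{10}$. The data-phase part
contributes at most $2\theta^2$ for every $l$, by (\ref{Inside}), whose proof
holds for each value of $B$. If $l$ is an outsider, the joint law of this part
and $l$'s view is asymptotically that in which $B^n$ is i.i.d.\ and the two
phases are independent. Lemma \ref{LemTV} and (\ref{Outside}) then improve the
bound to $C\theta^3$. Averaging over $l$ and summing over the speakers gives
at most
\[
CM\theta^2\big(w\epsilon^{10}+\theta+M/K\big)\le Cw\epsilon^2/\delta
\le C\epsilon/\delta.
\]
So the average over all pairs $(k,l)$ is at most $C\epsilon/(K\delta)$.

To make the messages finite, fix $n$. Each real message has a density given
all variables generated before it. Send only its cell in a fine finite
partition, and let the agents continue with a point of that cell drawn, using
public randomness, from the standard Gaussian law conditioned on the cell. As
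the partitions are refined, the conditional densities converge in $L^1$, and
so the joint law converges in total variation. The error bound persists, and
so does the leakage bound by Lemma \ref{LemTV}.

Finally, apply Lemma \ref{LemRed}, noting that $K^{-2}\le\epsilon/(K\delta)$.
Time sharing over all relabelings of the agents makes every pair's leakage
equal to the average. This proves Theorem \ref{ThInner}.

\subsection{Outer Bounds}

Fix any protocol that satisfies (\ref{Dcon}). By (\ref{Rect}) and (\ref{Rep}),
the paths $N_1(\cdot),\ldots,N_K(\cdot)$ are independent given $(J,W)$. For an
observation $V$ that depends on the $k$th path only through $N_k$, and for
$0\le x<1$, define
\[
\varphi_k(x|V)=\frac1n\E\Big\|\E\Big[\frac{N_k-N_k(x)}{1-x}\,\Big|\,
N_k(x),V\Big]\Big\|^2.
\]
Proposition \ref{PropI}, with SNR $x/(1-x)$, gives
\begin{equation}
\frac1nI(N_k(x);V)=\frac12\int_0^x\varphi_k(u|V)\,du. \label{IM}
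\end{equation}
Write $\varphi_k(x)=\varphi_k(x|J,W)$, and let $\bar\varphi$ be its average
over $k$. We first treat an observer who knows $W$.

\begin{lemma}
\label{LemFisher}$\bar\varphi$ is nondecreasing, and
$\bar\varphi(x)\ge t/(1-xt)$.
\end{lemma}

\begin{IEEEproof}
Let $u<x$. By the bridge property, the conditional mean of
$(N_k-N_k(x))/(1-x)$ given $(N_k(u),N_k,J,W)$ is $(N_k-N_k(u))/(1-u)$. Also,
$N_k(u)$ is independent of $N_k$ given $(N_k(x),J,W)$. So the vector in the
definition of $\varphi_k(u)$ is a conditional expectation of the vector in the
definition of $\varphi_k(x)$. Jensen's inequality gives monotonicity.

Let $S_k=\E[N_k|J,W]$, $t_k=\E\|S_k\|^2/n$, and
\[
\Xi=W/\nu-\sum\nolimits_kN_k,\qquad e_l=W-\E[W|J,Y_l].
\]
The Gaussian vector $\Xi$ is uncorrelated with $Y$, hence independent of
$(Y,J)$. So $\E\langle e_l,\Xi\rangle=n$. Here $\Xi$ may be replaced by
$\E[\Xi|J,W,Y_l]=W/\nu-N_l-\sum_{k\ne l}S_k$. These summands are orthogonal;
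for example, conditional independence gives
$\E\langle S_j,S_k\rangle=\E\langle N_j,N_k\rangle=0$. By Cauchy-Schwarz,
\[
1/\delta\le1/\nu+1+\sum\nolimits_{k\ne l}t_k.
\]
Averaging over $l$ and using (\ref{tdef}), the mean of the $t_k$ is at least
$t$.

Linear estimation of $N_k-S_k$ shows that the error for $N_k$ given
$(N_k(x),J,W)$ is at most $(1-t_k)(1-x)/(1-xt_k)$. That error equals
$(1-x)-(1-x)^2\varphi_k(x)$. Thus $\varphi_k(x)\ge t_k/(1-xt_k)$, which is
convex and increasing in $t_k$.
\end{IEEEproof}

Next let $W_\lambda=W+G/\sqrt\lambda$, with $G$ standard Gaussian and
independent of everything else. The following lemma is the main step. It holds
however the protocol exploits the observer's remaining uncertainty about $W$.

\begin{lemma}
\label{LemSyn}If $4/\lambda\le x<1$, then
\[
\varphi_k(x|J,W_\lambda)\ge\varphi_k(x-2/\lambda).
\]
\end{lemma}

\begin{IEEEproof}
The number $u=\frac x2\big(1+\sqrt{1-4/(\lambda x)}\big)$ lies in
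$[x-2/\lambda,x]$ and solves $u=1/\lambda+u^2/x$. Put
\[
\tilde W=W_\lambda+(u/x)N_k(x).
\]
Then $\tilde W-W$ has variance $u$ and covariance $u$ with $N_k$, and is
uncorrelated with $W$ and the other $N_j$. Hence $(W,Y,J,\tilde W)$ has the
same law as $(W,Y,J,W+N_k(u))$. In other words, $\tilde W$ acts as an
intermediate point on the Brownian path from $W$ to $Y_k$.

In particular, $Y_k-\tilde W$ has variance $1-u$ and is independent of
$(\tilde W,W,(Y_j)_{j\ne k})$. By (\ref{Rect}), the density of $Y_k$ given
$(\tilde W,W,J)$ is proportional to
\[
f_k(J,y)\exp\big(-\|y-\tilde W\|^2/(2(1-u))\big),
\]
which does not involve $W$. Therefore
\begin{equation}
\E\|\E[Y_k-\tilde W|\tilde W,J]\|^2=n(1-u)^2\varphi_k(u). \label{Sep}
\end{equation}

The increment $\xi=N_k-N_k(x)$ is also independent of
$(\tilde W,W,(Y_j)_{j\ne k})$, and its covariance with $Y_k-\tilde W$ is
$1-x$. Gaussian regression gives
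\[
\E[\xi|\tilde W,W,Y]=\frac{1-x}{1-u}(Y_k-\tilde W).
\]
Since $J$ is generated from $Y$, it can be added to the conditioning. By
(\ref{Sep}), $\E\|\E[\xi|\tilde W,J]\|^2=n(1-x)^2\varphi_k(u)$. As $\tilde W$
is a function of $(N_k(x),W_\lambda)$, Jensen's inequality yields
$\varphi_k(x|J,W_\lambda)\ge\varphi_k(u)\ge\varphi_k(x-2/\lambda)$.
\end{IEEEproof}

A coalition's average measurement cannot simply be used as $W_c$. Its members
take part in the protocol, so their noises may depend on $J$. The next lemma
bounds the resulting loss by the members' own leakage.

\begin{lemma}
\label{LemInt}If $k\notin\cC$, $|\cC|=c>2\lambda$ and $x<1$, then, with
$\varphi_{\cC}=\frac1c\sum_{l\in\cC}\varphi_l$,
\[
\Lambda_k^{\cC}(x)\ge\frac1nI(N_k(x);J,W_\lambda)
-\frac12\int_0^{2\lambda/c}\varphi_{\cC}(u)\,du.
\]
\end{lemma}

\begin{IEEEproof}
Let $\bar Y=\frac1c\sum_{l\in\cC}Y_l$ and
$V_u=W+\frac1{cu}\sum_{l\in\cC}N_l(u)$. Then $V_u$ is an observation of
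$\bar Y$ in independent Gaussian noise at SNR $cu/(1-u)$. Observations at SNR
$0$ are taken to be empty. Set
\[
\Psi(u,s)=I(N_k(x);J,V_u,W_s),
\]
and let $\Gamma$ be the orthogonal projection
\[
\Gamma Z=\E[Z|N_k(x),J,V_u,W_s]-\E[Z|J,V_u,W_s].
\]
Write $\bar Y=uV_u+(1-u)(W+Z_u)$, where
\[
Z_u=\frac1c\sum_{l\in\cC}\frac{N_l-N_l(u)}{1-u}.
\]
Since $\Gamma V_u=0$, Proposition \ref{PropI} gives
\[
\partial_s\Psi=\tfrac12\E\|\Gamma W\|^2,\qquad
\partial_u\Psi=\tfrac c2\E\|\Gamma W+\Gamma Z_u\|^2.
\]

Let $\mathcal F$ be generated by $J$, $W$, $W_s$, $N_k(x)$ and
$(N_l(u))_{l\in\cC}$. The summands of $Z_u$ are uncorrelated, and they are
independent given $\mathcal F$. So their conditional means given $\mathcal F$
are orthogonal. The $l$th of these means depends only on $(N_l(u),J,W)$, and
hence
\[
\E\|\Gamma Z_u\|^2\le\E\|\E[Z_u|\mathcal F]\|^2=n\varphi_{\cC}(u)/c.
\]
Using $\|y+z\|^2\ge\frac12\|y\|^2-\|z\|^2$, we obtain
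$\partial_u\Psi\ge\frac c2\partial_s\Psi-\frac n2\varphi_{\cC}(u)$. Integrate
along $s=\lambda-cu/2$ from $u=0$ to $u=2\lambda/c$. At the start
$\Psi=I(N_k(x);J,W_\lambda)$. At the end $\Psi\le n\Lambda_k^{\cC}(x)$, by
data processing.
\end{IEEEproof}

\begin{theorem}
\label{ThCoal}For all $\Delta\in(0,1)$ and $49/r^2<c<K$,
\[
L_c^*(\Delta)\ge-\frac12\log\Big(1-\Big(r-\frac7{\sqrt c}\Big)t\Big)
-\frac C{K^2}.
\]
\end{theorem}

\begin{IEEEproof}
Take $\eta=1/\sqrt c$, $\lambda=\sqrt c$ and $x=r-\eta$. Combine (\ref{IM})
with Lemmas \ref{LemSyn} and \ref{LemInt}, and average over $(k,\cC)$. Both
$\varphi_k$ and $\varphi_{\cC}$ average to $\bar\varphi$. By Lemma
\ref{LemFisher}, the average of $\Lambda_k^{\cC}(x)$ is at least
\begin{align*}
&\frac12\int_{2\eta}^{r-3\eta}\bar\varphi-\frac12\int_0^{2\eta}\bar\varphi
\ \ge\ \frac12\int_{4\eta}^{r-3\eta}\bar\varphi\\
&\qquad\ge\frac12\int_0^{r-7\eta}\frac{t\,du}{1-ut}=\ell((r-7\eta)t).
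\end{align*}
Lemma \ref{LemRed} completes the proof.
\end{IEEEproof}

At high fidelity no coalition is needed, because the transcript itself leaves
little uncertainty about $W$.

\begin{theorem}
\label{ThFine}For all $\Delta\in(0,1)$ and $1\le c<K$,
\[
L_c^*(\Delta)\ge L_G-C(\Delta+1/K).
\]
\end{theorem}

\begin{IEEEproof}
Let $x=r-1/K$. By Lemma \ref{LemRed} and monotonicity in $\cC$, it suffices to
bound the average of $\Lambda_k^{\{l\}}(x)$ over $k\ne l$. With $V=(J,Y_l)$,
the chain rule gives
\begin{align*}
n\Lambda_k^{\{l\}}(x)\ge{}&I(N_k(x);J,W)-I(Y_k;W|V)\\
&-I(N_k(x);W|V,Y_k).
\end{align*}
By (\ref{IM}) and Lemma \ref{LemFisher}, the first term averages to at least
$n\ell(xt)\ge n(L_G-C/K)$. Since $N_k(x)$ is $x(Y_k-W)$ plus independent noise
of variance $x(1-x)$, the third term is at most $nx\delta/(2(1-x))$.

For the second term we use the symmetrized divergence bound (cf.\ \cite{PV}).
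By (\ref{Rect}), the law $P_z$ of $Y_k$ given $V$ and $W=z$ has density
proportional to $f_k(J,y)\exp(\langle y,z\rangle-\|y\|^2/2)$. If $m(z)$ is its
mean, then
\[
D(P_z\|P_{z'})+D(P_{z'}\|P_z)=\langle m(z)-m(z'),z-z'\rangle.
\]
Let $W'$ be an independent copy of $W$ given $V$. By convexity of divergence,
\[
I(Y_k;W|V)\le\E D(P_W\|P_{W'})=\E\langle Y_k,e_l\rangle,
\]
with $e_l$ and $\Xi$ as in Lemma \ref{LemFisher}. Now
$\E\langle Y_l,e_l\rangle=0$ and $\sum_kY_k=(K+1/\nu)W-\Xi$. So the sum of
these bounds over $k\ne l$ is at most $n((K+1/\nu)\delta-1)$, and their
average is at most $Cn\delta$. Finally, $\delta\le C(\Delta+1/K)$.
\end{IEEEproof}

When $\Delta$ is bounded away from $1$, $L_G=\Theta(1/(1+K\Delta))$. Combining
the three theorems with (\ref{Gauss}) therefore gives the following.

\begin{corollary}
Let $K\to\infty$, with $c$ and $\Delta$ depending on $K$ and $\Delta$ bounded
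away from $1$.

a) If $c\to\infty$ or $\Delta\sqrt K\to0$, then $L_c^*(\Delta)/L_G\to1$.

b) If $\Delta\to0$ and $\Delta\sqrt K\to\infty$, then
$L_1^*(\Delta)/L_G\to0$.
\end{corollary}

\begin{remark}
A fixed quantization noise $\sigma_Q^2$, as in \cite{SP}, corresponds to
$t=\gamma/(\gamma+\sigma_Q^2)$ and $\Delta=\Theta(1/K)$. In that regime, for
every $c$,
\[
L_c^*=\frac12\log\Big(1+\frac{\sigma^2(1-\sqrt h)^2}{1+\sigma_Q^2}\Big)
+O(1/K).
\]
\end{remark}

\section{\label{SecIV}Concluding Remarks}

In a large symmetric Gaussian network, local Gaussian noise is optimal to
first order among all interactive protocols if coalitions are large, or if the
excess distortion is well below $K^{-1/2}$. Against single agents and for
$K^{-1/2}\ll\Delta\ll1$, it is suboptimal by an unbounded factor, in contrast
with the case of two agents. The protocol that shows this is an asymptotic
construction, and we have optimized neither its exponent nor its rate. We have
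not determined the tradeoff at $\Delta=\Theta(K^{-1/2})$, the exact order of
$L_1^*$ above that threshold, or the smallest coalition that forces leakage of
order $L_G$.

\end{document}
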